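# Multiresolution Three-way Cross-Fitting and the Optimal Error Relative to an Oracle for Conditional Linear Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of conditional effects are usually justified by comparing them with an oracle that regresses the true pseudo-outcome on the personalization variables. We determine how close to this oracle an estimator can be when the nuisance functions are Hölder smooth and the covariate density is only bounded above and below. We keep the 3-way cross-fitting workflow of Fisher and Fisher (2023), but combine nuisance estimates fit at many resolutions. The resulting bound holds for general linear functionals. It is never larger than theirs, and can be smaller by a power of the sample size, even for the conditional covariance.

For treatment effects and conditional covariances at a given covariate profile, a lower bound shows that our exponent is optimal for all smoothness levels, dimensions and second-stage resolutions. Whenever asymptotic equivalence to the oracle is possible, the two bounds agree up to constants, apart from one logarithmic factor at two smoothness ratios.

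## 1 Introduction

Treatment decisions are often tailored to a few traits, although many more covariates are needed to control confounding. Let $A$ be a binary treatment, $Y$ an outcome, $X$ a vector of $d_X$ covariates, and $C$ a subvector of dimension $d_C$. Under exchangeability and positivity, the conditional average treatment effect (CATE) is the regression of $\mathbb E(Y|X,A=1)-\mathbb E(Y|X,A=0)$ on $C$.

This and other *linear functionals* can be estimated by regressing a doubly robust pseudo-outcome on $C$ (Kennedy, 2023). The pseudo-outcome involves an outcome regression $\gamma_0$ and a weight function $\alpha_0$, with smoothness $s_\gamma$ and $s_\alpha$. The central quantity is the error relative to an *oracle* that knows both. It measures the whole cost of learning the nuisance functions, and controls how well distributional approximations for the oracle transfer to a feasible estimator.

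Newey and Robins (2018) reduced this error for unconditional estimands by learning the two nuisance functions from separate samples. Fisher and Fisher (2023) extended the idea, called 3-way cross-fitting (CF), to conditional estimands. With $k$ basis functions for each nuisance, $k\log k=o(n)$, and $r$ for the final regression, their Theorem 1 bounds the error relative to the oracle by

$$
k^{-(s_\alpha+s_\gamma)/d_X}+\sqrt{\frac rn}\left(k^{-s_\alpha/d_X}+k^{-s_\gamma/d_X}\right)+\frac{\sqrt{rk}}{n}+\frac{k^{1/2-s_\gamma/d_X}}{\sqrt n}.\tag{1}
$$

They remove the last term for the conditional covariance only.

We improve this theorem in three ways. First, we remove the last term for general linear functionals. Second, we show that the remaining terms can also be beaten when $0<d_C<d_X$. Third, we prove a matching lower bound over all estimators. For example, take $d_X=10$, $d_C=1$, $s_\alpha=s_\gamma=3$ and $r\asymp n^{1/5}$, so that the oracle's standard error is $n^{-2/5}$.

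| Result | Error relative to oracle |
|---|---|
| Eq (1) at the best $k$, for the CATE | $n^{-3/8}$ |
| Eq (1) without its last term, at the best $k$ | $n^{-27/55}$ |
| Upper bound in this paper | $n^{-12/23}$ |
| Lower bound for every estimator | $n^{-12/23}$ |

Related minimax results concern the error relative to the estimand. For $C=X$, see Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026). For unconditional estimands, see Robins et al. (2008, 2009, 2017), McClean et al. (2024), Park (2026), and Aronow et al. (2026). Such lower bounds do not describe the distance to the oracle once it falls below the oracle's own error. To our knowledge its optimal order was unknown in that range, even for unconditional estimands.

Several of our tools are borrowed. Hyperbolic truncation of a product of expansions goes back to Smolyak (1963), and is used for higher order influence functions by Robins et al. (2008, 2017). Liu et al. (2017) correct inverse Gram matrices with U-statistics of growing order. The multilevel form of that correction, and the moment matching in Appendix B.4, follow ideas from work on rough designs (Aronow and Lopatto, 2026; Aronow et al., 2026; Park, 2026). Our random-sign priors build on Robins et al. (2009). All the versions we need are proved below.

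### 1.1 Intuition for using several resolutions

For the conditional covariance, the true pseudo-outcome is $(A-\pi_0)(Y-\gamma_0)$, where $\pi_0=\mathbb E(A|X)$ and $\gamma_0=\mathbb E(Y|X)$. Substituting estimates changes it by

$$
-(A-\pi_0)(\hat\gamma-\gamma_0)-(Y-\gamma_0)(\tilde\pi-\pi_0)+(\tilde\pi-\pi_0)(\hat\gamma-\gamma_0).
$$

The first two terms are smallest when the estimates minimize mean squared error. The last term calls for undersmoothing. A single resolution $k$ must serve both purposes, and the first two terms then cost $\sqrt{rk}/n$.

We instead leave the first two terms at a coarse resolution and correct the last one separately. Each nuisance error is a sum of increments between successive resolutions. We estimate a product of two increments whenever the added noise is smaller than the bias it could remove. Such a product does not involve the residuals $A-\pi_0$ or $Y-\gamma_0$, and its noise averages over the nuisance cells that meet the second-stage neighborhood. Once that neighborhood is thinner than the cells, shrinking it further does not reduce their number. This is the source of the gain.

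Sections 2 and 3 set up notation and estimands. Section 4 defines the estimator, Section 5 lists the assumptions, and Section 6 gives the results. Proofs are in the appendices.

## 2 General notation

Let $Z=(X,A,Y)$ with $X\in[0,1]^{d_X}$, and let $C$ consist of the first $d_C$ coordinates of $X$, where $0\le d_C\le d_X$. We observe three independent samples $\tilde{\mathbf Z},\hat{\mathbf Z},\bar{\mathbf Z}$, each containing $n$ iid copies of $Z$. They are used for $\alpha_0$, for $\gamma_0$, and for the final regression. Averages over $\bar{\mathbf Z}$ are written $\bar{\mathbb P}_n$. Unmarked integrals are Lebesgue integrals over $[0,1]^{d_X}$.

The Hölder norm $\|h\|_s$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. We abbreviate

$$
\beta_-=\frac{\min(s_\alpha,s_\gamma)}{d_X},\qquad \beta_+=\frac{\max(s_\alpha,s_\gamma)}{d_X},\qquad \beta=\beta_-+\beta_+,\qquad \nu=\frac{d_C}{d_X}.
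$$

Constants in $\lesssim$ and $\asymp$, and the generic constant $K$, depend only on the dimensions, the polynomial degrees and the constants in our assumptions. We write $A_n\lesssim_{\mathbb P}a_n$ if $A_n=O_{\mathbb P}(a_n)$ uniformly over the distributions satisfying those assumptions and over the covariate profile. Throughout, $n$ is sufficiently large.

## 3 Estimands

Let $J\in\{0,1\}$ be a known function of $A$, and let $\gamma_0(x)=\mathbb E(Y|X=x,J=1)$. For a known function $m$, the target is

$$
\psi(c)=\mathbb E[m(Z,\gamma_0)\mid C=c].
$$

**Assumption 1** (Conditional linear functional). The map $h\mapsto m_0(z,h):=m(z,h)-m(z,0)$ is linear. There are a function $\alpha_0$ and a constant $\Lambda$ such that, for all bounded measurable $h$,

$$
\mathbb E[m_0(Z,h)|C]=\mathbb E[\alpha_0(X)Jh(X)|C],\qquad \mathbb E[m_0(Z,h)^2|C]\le\Lambda\,\mathbb E[h(X)^2|C].
$$

These are conditional forms of Assumptions 1 and 11 of Fisher and Fisher (2023), whose proof also uses the first identity conditionally on $C$. They hold for all three of their examples.

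| Estimand | $J$ | $m(Z,\gamma)$ | $\alpha_0(X)$ |
|---|---|---|---|
| Conditional covariance | $1$ | $A\{Y-\gamma(X)\}$ | $-\mathbb E(A\mid X)$ |
| Mean under treatment | $A$ | $\gamma(X)$ | $1/\mathbb E(A\mid X)$ |
| Mean under control | $1-A$ | $\gamma(X)$ | $1/\mathbb E(1-A\mid X)$ |

For the CATE, we impose the assumptions on both arms and take differences of the pseudo-outcomes, estimators and oracles.

Define $f_{\alpha,\gamma}(Z)=m(Z,\gamma)+\alpha(X)J\{Y-\gamma(X)\}$. The true pseudo-outcome is $f_0=f_{\alpha_0,\gamma_0}$, and $\mathbb E(f_0|C)=\psi(C)$. Expanding gives

$$
f_{\alpha,\gamma}-f_0=\mathcal E_1(\gamma-\gamma_0)+\mathcal E_2(\alpha-\alpha_0)-J(\alpha-\alpha_0)(\gamma-\gamma_0),\tag{2}
$$

where $\mathcal E_1(h)=m_0(Z,h)-\alpha_0Jh$ and $\mathcal E_2(h)=hJ(Y-\gamma_0)$ both have mean zero given $C$.

## 4 Proposed estimation procedure

Let $g(x)$ be the density of $X$ multiplied by $\Pr(J=1|X=x)$. The procedure uses $s_\alpha$, $s_\gamma$, and any fixed upper bound $\bar g$ on the density of $X$.

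### 4.1 Estimating nuisance functions

One construction serves both nuisance functions. For $\eta=\gamma_0$ put $\ell(Z,h)=JYh(X)$, and for $\eta=\alpha_0$ put $\ell(Z,h)=m_0(Z,h)$. In either case $\mathbb E\,\ell(Z,h)=\int h\eta g$.

Let $\mathcal D_j$ be the partition of $[0,1]^{d_X}$ into $k_j=2^{jd_X}$ dyadic cubes. For $Q\in\mathcal D_j$, let $q_Q$ be a basis of the polynomials of degree less than $\max(s_\alpha,s_\gamma)$ on $Q$. We set it to zero outside $Q$ and normalize it so that $k_j\int q_Qq_Q^\top=I$. Its length $D$ is fixed, and $\|q_Q(x)\|\lesssim1$. The population projection of $\eta$ at level $j$ is

$$
\eta_j^\star(x)=q_Q(x)^\top G_Q^{-1}v_Q\quad(x\in Q),\qquad G_Q=k_j\mathbb E[Jq_Qq_Q^\top],\qquad v_Q=k_j\mathbb E[\ell(Z,q_Q)].
$$

Set $\eta^\star_{-1}=0$.

Inverting a sample version of $G_Q$ would add bias, so we first replace $\eta^\star_j$ by a polynomial in these moments. Write $Q^+$ for the parent of $Q$, with $Q^+=Q$ at level $0$, and write $Q_i(x)$ for the cube of $\mathcal D_i$ containing $x$. Define

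$$
F_j(x)=\sum_{i=0}^j\{\eta_i^\star(x)-\eta^\star_{i-1}(x)\}\left\{1-\Gamma_{Q_i(x)}^{(j-i+1)^2}\right\},\qquad \Gamma_Q=1-\frac{\det G_Q\,\det G_{Q^+}}{\bar g^{2D}}.\tag{3}
$$

The second factor in each summand is divisible by $\det G_Q\det G_{Q^+}$. By Cramer's rule, the $i$th summand is therefore a polynomial in the entries of $(G_Q,v_Q,G_{Q^+},v_{Q^+})$. It has degree at most $2D(j-i+1)^2$ and is linear in $(v_Q,v_{Q^+})$.

Each monomial is a product of expectations. We estimate it without bias by its U-statistic, which averages the corresponding product over tuples of distinct observations. For $k_j\le n$, doing this in Eq (3) with $\tilde{\mathbf Z}$ defines $\tilde\alpha_j$, and doing it with $\hat{\mathbf Z}$ defines $\hat\gamma_j$.

### 4.2 Conditional effect estimation via a multiresolution pseudo-outcome

Partition $[0,1]^{d_C}$ into $r=r_n$ equal cubes, with $r=1$ if $d_C=0$. Let $j_0$ be the first level with $k_{j_0}\ge n^{1/(1+2\beta_-)}$, and let $j_1$ be the last level with $k_{j_1}\le n$. Write $\Delta_i\tilde\alpha=\tilde\alpha_i-\tilde\alpha_{i-1}$ and $\Delta_j\hat\gamma=\hat\gamma_j-\hat\gamma_{j-1}$. For $j_0<i,j\le j_1$, define the corrections

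$$
\begin{aligned}
\Pi_{ij}&=J\,\Delta_i\tilde\alpha\,\Delta_j\hat\gamma,\\
\Pi_{i,j_1+1}&=J\,\Delta_i\tilde\alpha\,(Y-\hat\gamma_{j_1}),\\
\Pi_{j_1+1,j}&=m_0(Z,\Delta_j\hat\gamma)-J\tilde\alpha_{j_1}\Delta_j\hat\gamma.
\end{aligned}
$$

The index $j_1+1$ stands for everything finer than level $j_1$. A correction at resolutions $(k,k')$ will remove bias of order at most $B(k,k')$ and add noise of order at most $S(k,k')$, where

$$
B(k,k')=k^{-s_\alpha/d_X}k'^{-s_\gamma/d_X},\qquad S(k,k')=\frac{\sqrt{(k\wedge k')\,\kappa(k\vee k')}}{n},\qquad \kappa(k)=\min(r,k^\nu)+\frac{rk}{n}.
$$

Let $\mathcal I$ contain the pairs $j_0<i,j\le j_1+1$, other than $(j_1+1,j_1+1)$, for which $S(k_i,k_j)\le B(k_i,k_j)$. Our pseudo-outcome is

$$
\hat f=f_{\tilde\alpha_{j_0},\hat\gamma_{j_0}}+\sum_{(i,j)\in\mathcal I}\Pi_{ij}.
$$

The last step is the piecewise polynomial regression used by Fisher and Fisher (2023). Fix a profile $c$ and let $\mathcal N$ be the second-stage cube containing it. Let $b$ be a Lebesgue-orthonormal basis of the polynomials of any fixed degree on $\mathcal N$, set to zero elsewhere, so that $\|b\|^2\lesssim r$. With $\bar\Sigma=\bar{\mathbb P}_n(bb^\top)$, the estimator and the oracle are

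$$
\hat\psi(c)=b(c)^\top\bar\Sigma^{-1}\bar{\mathbb P}_n(b\hat f),\qquad \bar\psi_{\rm or}(c)=b(c)^\top\bar\Sigma^{-1}\bar{\mathbb P}_n(bf_0).
$$

A pseudo-inverse is used if $\bar\Sigma$ is singular. When $d_C=0$, both are sample means.

## 5 Main assumptions

**Assumption 2** (Smoothness and moments). For some $s_\alpha,s_\gamma>0$, we have $\|\alpha_0\|_{s_\alpha}\le\Lambda$, $\|\gamma_0\|_{s_\gamma}\le\Lambda$ and $\mathbb E(Y^2|A,X)\le\Lambda$.

**Assumption 3** (Bounded design and positivity). The density of $X$ is at most $\bar g$, and $g\ge\underline g>0$ on $[0,1]^{d_X}$.

On regular grids of the cube, this is what Assumptions 4–6 of Fisher and Fisher (2023) amount to as the number of cells grows. The density need not be smooth.

**Assumption 4** (Second-stage growth). $r/n\to0$.

We do not need their condition that a weighted Gram matrix be positive semi-definite. As in their Theorem 1, no smoothness of $\psi$ is assumed.

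## 6 Main results

Our bounds involve four rates:

$$
R_0=\sqrt{\frac rn}\;n^{-\frac{\beta_-}{1+2\beta_-}},\qquad R_1=\left(\frac r{n^2}\right)^{\frac{\beta}{1+2\beta}},\qquad R_2=n^{-\frac{2\beta}{1+\nu+2\beta}},\qquad R_3=\left\{\frac{(r/n^2)^{\beta_+}}{\min(n,r^{1/\nu})^{\beta_-}}\right\}^{\frac1{1+2\beta_+}}.
$$

Here $r^{1/\nu}=\infty$ if $\nu=0$. Let $L_n=\log n$ if $\beta_-/\beta_+\in\{1,\nu\}$, and let $L_n=1$ otherwise.

**Theorem 1** (Error relative to oracle). *Under Assumptions 1–4,*

$$
\hat\psi(c)-\bar\psi_{\rm or}(c)\lesssim_{\mathbb P}n^{-\beta}+R_0+\min\{R_1,\;R_2+L_nR_3\}.\tag{4}
$$

*The same bound holds for the CATE.*

Since Eq (4) is uniform in $c$, it also holds at an independent random profile, as in Fisher and Fisher (2023). For every $k\le n$, the first three terms of Eq (1) are together $\gtrsim n^{-\beta}+R_0+R_1$. Thus Eq (4) is never larger than any of the three bounds in their theorem.

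The term $R_0$ is the oracle's standard error times the usual rate for the rougher nuisance function. The term $R_1$ is the cost of the product of nuisance errors over the slab $\{C\in\mathcal N\}$. When the slab is thin, that cost is $R_2$ for pairs of equal resolutions and $R_3$ for unequal pairs. The switch occurs at

$$
r^\dagger=n^{2\nu/(1+\nu+2\beta)},
$$

in the sense that $R_1\le R_2$ exactly when $r\le r^\dagger$. If $r$ exceeds both $r^\dagger$ and $n^{1-2\beta}$ by a power of $n$, then $R_2+L_nR_3$ is smaller than $R_1$ by a power of $n$. Note that $R_2$ does not depend on $r$. Over the range where it dominates, finer personalization does not move the estimator further from the oracle.

We next show that these terms are unavoidable. Call $\varepsilon_n$ a *lower bound* if there is $\tau_0>0$ such that, for all large $n$,

$$
\inf_{\check\psi}\ \sup_P\ \Pr\nolimits_P\left\{|\check\psi-\bar\psi_{\rm or}(c)|\ge\tau_0\varepsilon_n\right\}\ge\tau_0.
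$$

The infimum is over all functions of the $3n$ observations, including those the oracle uses. The supremum is over distributions satisfying Assumptions 1–3.

**Theorem 2** (Optimality). *Consider the conditional covariance, either treatment-specific mean, or the CATE. Suppose that $\underline g<1/2$, $\bar g>1$, $\Lambda>2$, and that Assumption 4 holds. Fix any profile $c$.*

*(a) If $r\ge n^{1-2\beta}$, then $n^{-\beta}+R_0+\min\{R_1,R_2+R_3\}$ is a lower bound.*

*(b) If $r\le n^{1-2\beta}$, then the right side of Eq (4) is of order $n^{-\beta}$, and $\sqrt{r/n}+n^{-\beta-\delta}$ is a lower bound for every $\delta>0$.*

The exponent in Theorem 1 is therefore always optimal. In case (a), which covers every $r$ when $s_\alpha+s_\gamma\ge d_X/2$, the bounds differ only by the factor $L_n$ on $R_3$. For unconditional estimands, $R_1=R_2$ and case (a) gives the exact order

$$
n^{-1/2-\beta_-/(1+2\beta_-)}+n^{-2\beta/(1+2\beta)}.
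$$

This is the remainder rate that Newey and Robins (2018) reach for the expected conditional covariance when $\beta>1/2$.

The theorems also settle when the nuisance error can be made negligible.

**Corollary 1** (Oracle equivalence and total error).

*(i) In the setting of Theorem 2, an estimator with $\check\psi-\bar\psi_{\rm or}(c)=o_{\mathbb P}(\sqrt{r/n})$ uniformly over the model exists if and only if $rn^{2\beta-1}\to\infty$. In that case $\hat\psi(c)$ is such an estimator.*

*(ii) In the setting of Theorem 1, suppose that $d_C\ge1$, that $\|\psi\|_{s_\psi}$ and $\mathbb E(f_0^2|C)$ are bounded by a constant, and that $b$ has degree at least $\lceil s_\psi\rceil-1$. If $r\asymp n^{d_C/(2s_\psi+d_C)}$, then*

$$
\hat\psi(c)-\psi(c)\lesssim_{\mathbb P}n^{-s_\psi/(2s_\psi+d_C)}+n^{-(s_\alpha+s_\gamma)/d_X}.
$$

*For the CATE, only the difference between the two arms needs to be $s_\psi$-smooth.*

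## 7 Discussion

Three samples and one pseudo-outcome regression suffice to approach the oracle at the optimal polynomial rate, provided the pseudo-outcome combines several resolutions.

Some gaps remain. We have not determined whether the factor $L_n$ is needed. In case (b) we identify only the exponent; finer results for unconditional estimands in that range are given by Aronow et al. (2026). Theorem 2 concerns a fixed profile and a model that leaves $\psi$ unrestricted, so averaging over profiles or imposing more structure may permit smaller errors. Finally, the constants attached to Eq (3) can be large, and we make no claim about finite-sample performance.

## References

Aronow, P. M., Kallus, N., and Lopatto, P. (2026). Nearly minimax rates for functional estimation under rough random design. Preprint (cited from memory).

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

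Fisher, A. and Fisher, V. (2023). Three-way cross-fitting and pseudo-outcome regression for estimation of conditional effects and other linear functionals. arXiv:2306.07230.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17:3008–3049.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52:793–816.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

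Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park, S. (2026). Preprint on minimax estimation of the expected conditional covariance under a rough covariate density (cited from memory).

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45:1951–1987.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4:240–243.

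## A Proof of Theorem 1

The CATE statement follows by subtraction, so we treat one linear functional. We have $\mathbb E\bar\Sigma\succeq\underline gI$, and each entry of $\bar\Sigma$ has variance $\lesssim r/n$. Hence $\|\bar\Sigma^{-1}\|\le2/\underline g$ with probability tending to one. Since $\|b(c)\|\lesssim\sqrt r$, it suffices to bound the root mean square of $\bar{\mathbb P}_n\{\omega(\hat f-f_0)\}$ for a nonrandom function $\omega$ of $C$ with

$$
|\omega|\lesssim r\,1(C\in\mathcal N),\qquad\text{and hence}\qquad \int|\omega|\lesssim1,\quad\int\omega^2\lesssim r.
$$

For the analysis only, put $\tilde\alpha_{j_1+1}=\alpha_0$ and $\hat\gamma_{j_1+1}=\gamma_0$. Eq (2) and the definition of $\Pi_{ij}$ give $\hat f-f_0=T_{\rm lin}+T_{\rm prod}$, where

$$
T_{\rm lin}=\mathcal E_1(\hat\gamma_{j_0}-\gamma_0)+\mathcal E_2(\tilde\alpha_{j_0}-\alpha_0)+\sum_{(j_1+1,j)\in\mathcal I}\mathcal E_1(\Delta_j\hat\gamma)+\sum_{(i,j_1+1)\in\mathcal I}\mathcal E_2(\Delta_i\tilde\alpha),\tag{5}
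$$

$$
T_{\rm prod}=\sum_{(i,j)\in\mathcal I}J\,\Delta_i\tilde\alpha\,\Delta_j\hat\gamma-J(\tilde\alpha_{j_0}-\alpha_0)(\hat\gamma_{j_0}-\gamma_0).\tag{6}
$$

Section A.1 proves two lemmas, Section A.2 applies them to Lines (5) and (6), and Section A.3 sums the resulting bounds.

### A.1 Helpful lemmas

For a finite signed measure $\mu$, let

$$
W_j(\mu)=k_j\sum_{Q\in\mathcal D_j}|\mu|(Q)^2.
$$

By Cauchy–Schwarz, $W_j(\mu)$ is nondecreasing in $j$.

**Lemma 1** (Nuisance estimates). *Let $(\hat\eta_j,\eta,s)$ be $(\tilde\alpha_j,\alpha_0,s_\alpha)$ or $(\hat\gamma_j,\gamma_0,s_\gamma)$, with $k_j\le n$. For every finite signed measure $\mu$,*

$$
\sup_x|\mathbb E\hat\eta_j(x)-\eta(x)|\lesssim k_j^{-s/d_X},\qquad \operatorname{Var}\left(\int\hat\eta_j\,d\mu\right)\lesssim\frac{W_j(\mu)}n.
$$

*Proof. Bias.* We have $\underline gI\preceq G_Q\preceq\bar gI$, so $0\le\Gamma_Q\le1-(\underline g/\bar g)^{2D}$. Let $\eta_Q$ be the Taylor polynomial of $\eta$, of degree $\lceil s\rceil-1$, at a point of $Q\in\mathcal D_i$. On $Q$,

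$$
\eta_i^\star-\eta_Q=q_Q^\top G_Q^{-1}\,k_i\int q_Q(\eta-\eta_Q)g.
$$

Thus $\sup|\eta_i^\star-\eta|\lesssim2^{-is}$. Since $\mathbb E\hat\eta_j=F_j$, Eq (3) gives

$$
|\mathbb E\hat\eta_j-\eta|\lesssim2^{-js}+\sum_{i\le j}2^{-is}\{1-(\underline g/\bar g)^{2D}\}^{(j-i+1)^2}\lesssim2^{-js}.
$$

*Hoeffding decomposition.* Collect the entries of all $G_Q$ and $v_Q$ of level at most $j$ in a vector $\vartheta=\mathbb E\,T(Z)$, where $T$ lists their defining integrands. Let $F$ be a polynomial of degree at most $n/2$. Substituting $T=\vartheta+(T-\vartheta)$ in each monomial shows that its U-statistic equals $F(\vartheta)+\sum_{t\ge1}H_t(F)$. Here $H_t(F)$ averages

$$
\frac1{t!}\nabla^tF(\vartheta)[T(Z_1)-\vartheta,\dots,T(Z_t)-\vartheta]
$$

over sets of $t$ distinct observations. Terms from different sets are uncorrelated, and centering an argument cannot increase the second moment. Therefore

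$$
\mathbb EH_t(F)^2\le\frac{(2/n)^t}{t!}\,\mathbb E\left\{\nabla^tF(\vartheta)[T(Z_1),\dots,T(Z_t)]^2\right\}.\tag{7}
$$

We apply this to

$$
F=\int F_j\,d\mu=\sum_{i\le j}\sum_{Q\in\mathcal D_i}F_Q,\qquad F_Q=E_Q\{1-\Gamma_Q^{(j-i+1)^2}\},\qquad E_Q=\int_Q(\eta_i^\star-\eta_{i-1}^\star)\,d\mu,
$$

whose degree is $O(\log^2n)$. Each $F_Q$ depends on a bounded number of coordinates of $\vartheta$. Let $T_Q$ be the corresponding part of $T$. For any coefficient vectors $a_Q$,

$$
\mathbb E\Big(\sum_{Q\in\mathcal D_i}a_Q^\top T_Q\Big)^2\lesssim k_i\sum_{Q\in\mathcal D_i}\|a_Q\|^2.\tag{8}
$$

Indeed, the sum has the form $Jh_1(X)+\ell(Z,h_2)$ with $\int(h_1^2+h_2^2)\lesssim k_i\sum\|a_Q\|^2$, and $\mathbb E\,\ell(Z,h)^2\lesssim\int h^2$ by Assumptions 1–3. In particular, $\mathbb E\|T_Q\|^2\lesssim k_i$.

On a complex polydisc of fixed small radius about $\vartheta$, the matrices $G_Q$ have bounded inverses, $|E_Q|\lesssim|\mu|(Q)$, and $|\Gamma_Q|\le\Gamma$ for a constant $\Gamma<1$. We use Cauchy's derivative estimates on this polydisc.

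*Order one.* Telescoping gives

$$
F=\sum_{Q\in\mathcal D_j}\int_Q\eta_j^\star\,d\mu-\sum_{i\le j}\sum_{Q\in\mathcal D_i}E_Q\Gamma_Q^{(j-i+1)^2}.
$$

The gradients of the summands are $\lesssim|\mu|(Q)$ and $\lesssim|\mu|(Q)\Gamma^{(j-i+1)^2}$, respectively. Eqs (7) and (8) and the triangle inequality give $\mathbb EH_1(F)^2\lesssim W_j(\mu)/n$.

*Higher orders.* For $t\ge2$,

$$
\left|\nabla^tF_Q(\vartheta)[T(Z_1),\dots,T(Z_t)]\right|\le K^tt!\,|\mu|(Q)\,\|T_Q(Z_1)\|\cdots\|T_Q(Z_t)\|.
$$

Because $F_Q$ is linear in $(v_Q,v_{Q^+})$, each term on the left takes a Gram matrix coordinate from $Z_1$ or $Z_2$. It therefore vanishes unless $X_1$ or $X_2$ lies in $Q^+$. So, at each level, at most $2^{d_X+1}$ cubes contribute at any $(Z_1,\dots,Z_t)$.

Put $M_i=2D(j-i+1)^2$. By Eq (7), the orders $t\ge2$ of $\sum_{Q\in\mathcal D_i}F_Q$ have total variance at most

$$
\frac{W_j(\mu)}n\sum_{t=2}^{M_i}K^tt!\left(\frac{k_i}n\right)^{t-1}\lesssim\frac{W_j(\mu)}n\sum_{t=1}^{M_i-1}\left(KM_i2^{-(j-i)}\right)^t\lesssim\frac{W_j(\mu)}n\,M_i2^{-(j-i)}.
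$$

For the last step, the ratio of the series is at most $1/2$ once $j-i$ exceeds a constant, and the series is bounded for the remaining values of $j-i$. The square roots of $M_i2^{-(j-i)}$ have a bounded sum over $i\le j$, which completes the proof. ∎

For $j\ge j_0$, say that a random function $e$ has *type $j$* if

$$
\sup_x|\mathbb Ee(x)|^2\lesssim k_{j_0}/n\qquad\text{and}\qquad\operatorname{Var}\left(\int e\,d\mu\right)\lesssim W_j(\mu)/n\ \text{ for all }\mu.
$$

Taking $\mu$ to be a point mass shows that $\sup_x\mathbb Ee(x)^2\lesssim k_j/n$. Since $k_{j_0}^{-2\beta_-}\le k_{j_0}/n$, Lemma 1 shows that $\tilde\alpha_{j_0}-\alpha_0$ and $\hat\gamma_{j_0}-\gamma_0$ have type $j_0$. It also shows that $\Delta_j\tilde\alpha$ and $\Delta_j\hat\gamma$ have type $j$ for $j_0<j\le j_1+1$.

**Lemma 2** (Weighted averages). *Let $e$, $e'$ and $\bar{\mathbf Z}$ be independent, where $e$ has type $i$ and $e'$ has type $j$. Then:*

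1. *$\bar{\mathbb P}_n\{\omega\mathcal E_1(e)\}$ and $\bar{\mathbb P}_n\{\omega\mathcal E_2(e)\}$ have second moments $\lesssim rk_i/n^2$.*
2. *$\operatorname{Var}\{\bar{\mathbb P}_n(\omega Jee')\}\lesssim S(k_i,k_j)^2$.*

*Proof.* Given $e$, the summands in Point 1 are iid with mean zero. By Assumptions 1–3, the second moments are $\lesssim n^{-1}\int\omega^2\,\mathbb Ee^2\lesssim rk_i/n^2$.

For Point 2, assume $i\le j$ by symmetry. A cube of $\mathcal D_j$ meets the slab $\{C\in\mathcal N\}$ in volume at most $k_j^{\nu-1}\min(k_j^{-\nu},1/r)$. Hence

$$
W_j(\omega\,dx)\le k_j\max_Q\int_Q|\omega|\cdot\int|\omega|\lesssim\min(r,k_j^\nu).
$$

Let $I=\int\omega ee'g$, the conditional mean given $(e,e')$. The variance is the sum of three terms:

$$
\begin{aligned}
\mathbb E\operatorname{Var}\{\bar{\mathbb P}_n(\omega Jee')\mid e,e'\}&\lesssim\frac1n\int\omega^2\,\mathbb Ee^2\,\mathbb Ee'^2\lesssim\frac{k_i}{n^2}\cdot\frac{rk_j}n,\\
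\mathbb E\operatorname{Var}(I\mid e)&\lesssim\frac1n\mathbb EW_j(\omega eg\,dx)\lesssim\frac{k_i}{n^2}W_j(\omega\,dx),\\
\operatorname{Var}\mathbb E(I\mid e)&\lesssim\frac1nW_i(\omega g\,\mathbb Ee'\,dx)\lesssim\frac{k_{j_0}}{n^2}W_j(\omega\,dx).
\end{aligned}
$$

The second line uses Minkowski's inequality on each cube. The sum is $\lesssim k_i\kappa(k_j)/n^2$, as claimed. ∎

### A.2 Reducing Lines (5) and (6)

Note that $R_0\asymp\sqrt{rk_{j_0}}/n$. Also $S(k_i,k_{j_1+1})\ge\sqrt{rk_i}/n$, because $k_{j_1+1}>n$. By Lemma 2 and the triangle inequality, both the root mean square of $\bar{\mathbb P}_n(\omega T_{\rm lin})$ and the standard deviation of $\bar{\mathbb P}_n(\omega T_{\rm prod})$ are

$$
\lesssim R_0+\sum_{(i,j)\in\mathcal I}S(k_i,k_j).
$$

To bound the mean of the latter, telescope Line (6):

$$
T_{\rm prod}=-\sum_{(i,j)\notin\mathcal I}J\,\Delta_i\tilde\alpha\,\Delta_j\hat\gamma,
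$$

where the sum is restricted to $j_0<i,j\le j_1+1$. The two factors come from independent samples. Lemma 1 therefore bounds the mean by a constant times $\sum_{(i,j)\notin\mathcal I}B(k_i,k_j)$. The pair $(j_1+1,j_1+1)$ contributes at most $n^{-\beta}$. By the definition of $\mathcal I$, the root mean square of $\bar{\mathbb P}_n\{\omega(\hat f-f_0)\}$ is

$$
\lesssim n^{-\beta}+R_0+\sum_{i,j\le j_1+1}\min\{B(k_i,k_j),S(k_i,k_j)\}.\tag{9}
$$

### A.3 Summing over resolutions

Write $k$ for the larger and $k'$ for the smaller resolution in a pair, so that $B\le k^{-\beta_-}k'^{-\beta_+}$. The sum of the minimum of an increasing and a decreasing geometric sequence is at most a constant times their value at the crossing point. Summing over $k'\le k$ thus bounds the sum in Eq (9) by a constant times

$$
\Psi(\kappa):=\sum_k\min\left[\frac{\sqrt{k\kappa(k)}}n,\ \left\{k^{-\beta_-}\left(\frac{\kappa(k)}{n^2}\right)^{\beta_+}\right\}^{\frac1{1+2\beta_+}}\right],\tag{10}
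$$

where $k$ runs over $k_0,\dots,k_{j_1+1}$. The two entries are equal when $\sqrt{k\kappa(k)}/n=k^{-\beta}$.

First replace $\kappa$ by $r$, using $\kappa\lesssim r$. The entries then increase and decrease geometrically, and they cross at the value $R_1$. Hence $\Psi(\kappa)\lesssim R_1$.

Next write $\kappa=\kappa_1+\kappa_2$ with $\kappa_1(k)=\min(r,k^\nu)$ and $\kappa_2(k)=rk/n$. Then $\Psi(\kappa)\lesssim\Psi(\kappa_1)+\Psi(\kappa_2)$, and we bound the two parts as follows.

- For $\kappa_2$, the second entry in Eq (10) is proportional to $k^{(\beta_+-\beta_-)/(1+2\beta_+)}$ and is at most $R_3$ at $k=n$. So $\Psi(\kappa_2)\lesssim L_nR_3$.
- For $\kappa_1$ with $\beta_->\nu\beta_+$, replace $\kappa_1$ by $k^\nu$. The second entry decreases geometrically and the crossing value is $R_2$. So $\Psi(\kappa_1)\lesssim R_2$.
- For $\kappa_1$ with $\beta_-\le\nu\beta_+$, the second entry increases geometrically up to $k=r^{1/\nu}$, or is constant there if $\beta_-=\nu\beta_+$. It decreases geometrically afterwards, and is at most $R_3$ at $k=\min(n,r^{1/\nu})$. So $\Psi(\kappa_1)\lesssim L_nR_3$.

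Thus $\Psi(\kappa)\lesssim\min\{R_1,R_2+L_nR_3\}$, which proves Theorem 1. ∎

## B Proof of Theorem 2

The control mean follows from the treated mean by exchanging $A$ and $1-A$, so we treat the other three estimands. Sections B.2–B.4 establish the following lower bounds:

- **(I)** $R_0$.
- **(II)** $\min\{B(k,k'),S(k,k')\}$, for any sequences $1\le k,k'\le n$.
- **(III)** $n^{-\beta-\delta}$ for any $\delta>0$, provided $r\le n^{1-2\beta}$.

A finite sum of lower bounds is a lower bound. We first check that these three imply the theorem.

Taking $k=k'=n$ in (II) gives the lower bound $\min(n^{-\beta},\sqrt{r/n})$. We also have

$$
R_0=o(\sqrt{r/n}),\qquad R_1=\left(\sqrt{r/n}\right)^{\frac{2\beta}{1+2\beta}}\left(n^{-\beta}\right)^{\frac1{1+2\beta}}.\tag{11}
$$

Together with (III), these facts prove part (b). They also give the term $n^{-\beta}$ in part (a).

For the rest of part (a), let $k_*=(n^2/r)^{1/(1+2\beta)}\le n$. If $r\le r^\dagger$, or equivalently $r\le k_*^\nu$, then $S(k_*,k_*)\ge B(k_*,k_*)=R_1$, and we are done. Suppose instead that $r>r^\dagger$.

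- Let $k=n^{2/(1+\nu+2\beta)}$, so that $k^\nu=r^\dagger<r$. If $k\le n$, then $S(k,k)\ge B(k,k)=R_2$. Otherwise $R_2\le n^{-\beta}$.
- Let $\bar k=\min(n,r^{1/\nu})\ge k_*$ and $\underline k=(n^2\bar k^{-2\beta_-}/r)^{1/(1+2\beta_+)}\le k_*$. Then $\kappa(\bar k)\ge r$ and $\underline k^{-\beta_+}\bar k^{-\beta_-}=\sqrt{r\underline k}/n=R_3$. If $\underline k\ge1$, apply (II) with $\bar k$ assigned to the rougher nuisance function and $\underline k$ to the other. Otherwise $R_3\le\sqrt r/n\le R_0$.

So both $R_2$ and $R_3$ are lower bounds, and part (a) follows.

We prove (I)–(III) by contradiction. If $\varepsilon_n$ is not a lower bound, then along a subsequence there are estimators with

$$
\check\psi-\bar\psi_{\rm or}(c)=o_{\mathbb P}(\varepsilon_n)\tag{12}
$$

uniformly in $P$. Eq (12) then also holds when $P$ is drawn from any sequence of priors on the model. We work along this subsequence, and pass to further subsequences when needed.

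### B.1 Helpful constructions

**Weights and bumps.** Let $w(X)=b(c)^\top b(C)$. It vanishes outside the slab $\{C\in\mathcal N\}$, and satisfies $|w|\lesssim r$, $\int w=1$ and $\int w^2\ge r$.

Fix a smooth $\mathbb Z^{d_X}$-periodic function $0\le\varphi\le1$ that vanishes near the boundary of the unit cube and has $\int\varphi\ge3/4$. We round all resolutions to powers of $2^{d_X}$, which changes only constants. Let $\varphi_k(x)=\varphi\{k^{1/d_X}(x-x_0)\}$, and call the dyadic cubes of volume $1/k$, translated by $x_0$, the *$k$-cells*.

The average of $\varphi_k(x)\varphi_{k'}(x)$ over $x_0\in[0,1]^{d_X}$ does not depend on $x$. It is at least $1/2$, because $\varphi_k\varphi_{k'}\ge\varphi_k+\varphi_{k'}-1$. So for any $h$ with $\int h\ge0$, we can choose $x_0$ such that

$$
\int h\varphi_k\varphi_{k'}\ge\frac12\int h.\tag{13}
$$

Let $\tau>0$ be a small constant. Suppose a function equals $a_Q\varphi_k$ on each $k$-cell $Q$, with $|a_Q|\lesssim\tau k^{-s/d_X}$. Its derivatives of any fixed order $t$ are $O(\tau k^{(t-s)/d_X})$, so its $s$-Hölder norm is $O(\tau)$. The same holds after composition with a fixed function that is smooth near zero and vanishes there. This verifies Assumption 2 in every construction below.

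**A family of distributions.** Given functions with $|\rho-1|,|U|,|V|\lesssim\tau$, set

$$
p(x,a,y)=\rho(x)\{1+\chi_1U(x)+\chi_2V(x)\},\qquad(a,y)\in\{0,1\}^2.\tag{14}
$$

Let $P$ have density $p/\|p\|$ with respect to the uniform distribution on $[0,1]^{d_X}\times\{0,1\}^2$, where $\|p\|=1+O(\tau)$ is the normalizing constant.

- For the covariance, take $(\chi_1,\chi_2)=(2a-1,2y-1)$. Then $g=\rho/\|p\|$, $\alpha_0=-(1+U)/2$ and $\gamma_0=(1+V)/2$.
- For treatment effects, take $(\chi_1,\chi_2)=(1-a,a(2y-1))$. The treated arm has $g=\rho/(2\|p\|)$, $\alpha_0=2+U$ and $\gamma_0=(1+V)/2$. The control arm has $g=\rho(1+U)/(2\|p\|)$, $\alpha_0=(2+U)/(1+U)$ and $\gamma_0=1/2$.

Assumption 3 holds for small $\tau$.

We can generate the sample by rejection. Draw $48n$ uniform *proposals* $X_i$. Give each the mark $(a,y)$ with probability $p(X_i,a,y)/16$, and discard it otherwise. The acceptance probability is $\|p\|/4\ge1/8$. So, outside an event of uniformly vanishing probability, the first $3n$ accepted points can be coupled to equal an iid sample from $P$.

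Let $f_*$ be the pseudo-outcome for $U=V=0$, and let $\bar\psi_*=b(c)^\top\bar\Sigma^{-1}\bar{\mathbb P}_n(bf_*)$. Unlike the oracle, $\bar\psi_*$ is a statistic.

**Lemma 3** (Expansion of the oracle). *Draw $(\rho,U,V)$ from a prior with $|U|\lesssim\epsilon\to0$, $|V|\lesssim\epsilon'\to0$ and $\int bb^\top\rho=I+o_{\mathbb P}(1)$. Then, with a sign depending only on the estimand,*

$$
\bar\psi_{\rm or}(c)-\bar\psi_*=\pm\frac14\int w\rho UV+o_{\mathbb P}(\epsilon\epsilon')+O_{\mathbb P}\left\{\sqrt{r/n}\,(\epsilon+\epsilon')\right\}.
$$

*Proof.* Eq (2) and the formulas above give

$$
\mathbb E_P\{b(f_0-f_*)\}=\pm\frac1{4\|p\|}\int b\rho UV.
$$

This vector has norm $\lesssim\epsilon\epsilon'/\sqrt r$. Since $|f_0-f_*|\lesssim\epsilon+\epsilon'$, the sample mean differs from it by $O_{\mathbb P}\{(\epsilon+\epsilon')/\sqrt n\}$. The density of $X$ is $\rho\{1+O(\epsilon)\}/\|p\|$, so $\|p\|\bar\Sigma=I+o_{\mathbb P}(1)$. Multiplying by $b(c)^\top\bar\Sigma^{-1}$ gives the result. ∎

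Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $H$ bounds total variation distance.

**Lemma 4** (Learning a product of signs). *For distributions $P_\pm,P'_\pm$ and $\sigma=\pm1$, let $\mathsf P_\sigma=\frac12\sum_{\xi=\pm1}P_\xi\otimes P'_{\sigma\xi}$. Then*

$$
H^2(\mathsf P_+,\mathsf P_-)\le2H^2(P_+,P_-)\,H^2(P'_+,P'_-).
$$

*Proof.* The quantity $\mathcal T(P,P')=\int(dP-dP')^2/(dP+dP')$ lies between $H^2$ and $2H^2$. We have $\mathsf P_+\pm\mathsf P_-=\frac12(P_+\pm P_-)\otimes(P'_+\pm P'_-)$. Hence $\mathcal T(\mathsf P_+,\mathsf P_-)=\frac12\mathcal T(P_+,P_-)\,\mathcal T(P'_+,P'_-)$. ∎

### B.2 Proof of (I)

This part uses a simpler family than Eq (14). Let $X$ be uniform. Given $X$, let $\chi=2A-1$ and $\chi'=2Y-1$ be independent signs with means $U(X)$ and $V(X)$. For the covariance, the treated mean and the CATE, $f_0$ equals, respectively,

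$$
\frac{(\chi-U)(\chi'-V)}4,\qquad\frac{1+V}2+\frac{A(\chi'-V)}{1+U},\qquad\frac{\chi(\chi'-V)}{1+\chi U}.
$$

Take $k=k_{j_0}$ and $\epsilon=\tau k^{-\beta_-}$, and choose $x_0$ by Eq (13) so that $\int w^2\varphi_k^2\ge r/2$. Let $\xi(x)$ be constant on $k$-cells, with independent fair signs as values. If $s_\alpha\le s_\gamma$, put $U=\epsilon\xi\varphi_k$, $V=0$ and $\varsigma=\chi'$. Otherwise put $V=\epsilon\xi\varphi_k$, $U=0$ and $\varsigma=\chi$.

In every case, $f_0$ is a known function of $Z$ plus $\epsilon\xi(X)\varphi_k(X)h\varsigma$. For the three estimands, $-h$ equals

- $1/4$, $1/2$ and $1$, when $V$ is perturbed;
- $1/4$, $A/(1-\epsilon^2\varphi_k^2)$ and $1/(1-\epsilon^2\varphi_k^2)$, when $U$ is perturbed.

So $h$ does not depend on $\varsigma$, and $|h|\ge A/4$.

Draw $\xi^\circ$ from the posterior of $\xi$, independently of $\xi$ given the data. Then $\xi$ and $\xi^\circ$ have the same joint law with the data. If Eq (12) holds with $\varepsilon_n=R_0\asymp\epsilon\sqrt{r/n}$, the oracles computed from $\xi$ and $\xi^\circ$ differ by $o_{\mathbb P}(R_0)$. That is,

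$$
\bar{\mathbb P}_n\{\bar w\varphi_kh(\xi-\xi^\circ)\varsigma\}=o_{\mathbb P}(\sqrt{r/n}),\qquad\text{where }\bar w=b(c)^\top\bar\Sigma^{-1}b.
$$

The posterior does not involve the signs $\varsigma_i$, so they are iid fair signs independent of their coefficients. The Paley–Zygmund inequality gives $\Pr(|\sum a_i\varsigma_i|\ge\|a\|/2)\ge3/16$ for any fixed vector $a$. The coefficient vector therefore has norm $o_{\mathbb P}(\sqrt{r/n})$. Also $\sup|\bar w-w|=o_{\mathbb P}(r)$, and the slab contains $O_{\mathbb P}(n/r)$ points. It follows that

$$
\Xi:=r^{-1}\bar{\mathbb P}_n\{w^2\varphi_k^2A\,1(\xi\ne\xi^\circ)\}=o_{\mathbb P}(1).
$$

Since $\Xi\lesssim r\,\bar{\mathbb P}_n1(C\in\mathcal N)$, we have $\mathbb E\Xi^2\lesssim1$, and so $\mathbb E\Xi\to0$.

Now condition on all covariates. Let $Q$ be the cell containing $\bar X_1$, and let $N_Q$ count the observations in it. Let $p_\pm$ be the joint mass function of their $(A,Y)$ values when $\xi=\pm1$ on $Q$. The conditional probability that $\bar A_1=1$ and $\xi\ne\xi^\circ$ on $Q$ is

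$$
\sum_{\bar A_1=1}\frac{p_+p_-}{p_++p_-}\ge\frac12\Big(\sum_{\bar A_1=1}\sqrt{p_+p_-}\Big)^2\ge\frac18(1-\epsilon^2)^{N_Q},
$$

where the first inequality is Cauchy–Schwarz. Given only $\bar X_1$, the right side has mean at least $\{1-\epsilon^2(1+3n/k)\}/8\ge1/16$ for small $\tau$. Hence $\mathbb E\Xi\ge1/32$, a contradiction. ∎

### B.3 Proof of (II)

Let $\varepsilon_n=\min\{B(k,k'),S(k,k')\}$. By (I), we may assume that $\varepsilon_n/R_0\to\infty$. Since $S(k,k')\lesssim\sqrt{r(k\wedge k')}/n$, this forces $k,k'\ge k_{j_0}$ eventually. Then $\varepsilon_n\le k_{j_0}^{-2\beta_-}\le k_{j_0}/n$, which in turn forces $r/k_{j_0}\to0$.

Choose $\epsilon\le\tau k^{-s_\alpha/d_X}$ and $\epsilon'\le\tau k'^{-s_\gamma/d_X}$ with $\epsilon\epsilon'=\tau^2\varepsilon_n$. Then $\sqrt{r/n}\,(\epsilon+\epsilon')\lesssim R_0=o(\epsilon\epsilon')$. We assume $k\le k'$. In the other case, the roles of $U$ and $V$ in the argument are exchanged.

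**The priors.** Choose $x_0$ so that $\int|w|\varphi_k\varphi_{k'}\ge1/2$. Attach independent fair signs $\xi_Q$ to the $k$-cells and $\xi'_{Q'}$ to the $k'$-cells. For $\sigma=\pm1$, use Eq (14) with

$$
U=\epsilon\xi_Q\varphi_k,\qquad V=\epsilon'\xi'_{Q'}\varphi_{k'},\qquad\rho=1+\tau\sigma\xi_Q\xi'_{Q'}\operatorname{sign}(w)\qquad\text{on }Q'\subset Q.
$$

Here $\operatorname{sign}(0)=0$, so $\rho=1$ outside the slab.

**Separation.** The products $\xi_Q\xi'_{Q'}$ are iid fair signs. Integrating them against a fixed function that is $O(r)$ on the slab and zero elsewhere gives mean zero and variance $O(r/k')=o(1)$. Thus Lemma 3 applies, and

$$
\bar\psi_{\rm or}(c)-\bar\psi_*=\pm\frac{\sigma\tau\epsilon\epsilon'}4\int|w|\varphi_k\varphi_{k'}+o_{\mathbb P}(\epsilon\epsilon').
$$

Under Eq (12), the sign of $\check\psi-\bar\psi_*$ would recover $\sigma$ with probability tending to one. We show that this is impossible even with more information.

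**A more informative experiment.** Write

$$
\frac p{16}=\frac\rho2\left(\frac12\cdot\frac{1+2\chi_1U}8+\frac12\cdot\frac{1+2\chi_2V}8\right).
$$

Give each proposal a *$U$-mark*, equal to $(a,y)$ with probability $\{1+2\chi_1U(X_i)\}/8$ and to "discard" otherwise. Independently give it a *$V$-mark*, defined in the same way from $\chi_2V$. The rejection sample can be simulated from the proposals, both sets of marks, and the values $\rho(X_i)$. All five possible values of a mark have probability bounded below. Changing the sign of $U$ or $V$ therefore changes the law of one mark by $O(\epsilon^2)$ or $O(\epsilon'^2)$ in $H^2$.

Call a $k'$-cell *occupied* if it contains a proposal lying in the slab. For each occupied cell, reveal $z_{Q'}=\sigma\xi_Q\xi'_{Q'}$. These signs determine every $\rho(X_i)$. Given the proposals, and under either value of $\sigma$, the revealed signs, the $\xi_Q$, and the $\xi'_{Q'}$ of unoccupied cells are independent fair signs.

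Condition on the proposals and the revealed signs, whose law does not depend on $\sigma$. The $V$-marks in unoccupied cells are independent of the other marks and carry no information about $\sigma$. The remaining marks are independent across $k$-cells. Within a $k$-cell $Q$, the $U$-marks depend only on $\xi_Q$. The $V$-marks in its occupied subcells depend only on $\sigma\xi_Q$, because $\xi'_{Q'}=\sigma\xi_Qz_{Q'}$.

Lemma 4 now applies in each $k$-cell. With $N_Q$ and $N_{Q'}$ counting proposals, the two laws of the experiment satisfy

$$
H^2\lesssim(\epsilon\epsilon')^2\sum_Q\sum_{Q'\subset Q}\mathbb E\{N_QN_{Q'}1(Q'\text{ occupied})\}.
$$

Because $k,k'\lesssim n$, Cauchy–Schwarz bounds each expectation by $Kn^2/(kk')$. Alternatively, bound the indicator by $\sum_i1(X_i\in Q'\cap\text{slab})$ and condition on $X_i$. This gives the same bound multiplied by $Kn\operatorname{vol}(Q'\cap\text{slab})$. The slab has volume $1/r$ and meets $\lesssim\max(k'/r,k'^{1-\nu})$ of the $k'$-cells. Hence

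$$
H^2\lesssim(\epsilon\epsilon')^2\frac{n^2}{kk'}\min\left\{\max\left(\frac{k'}r,k'^{1-\nu}\right),\frac nr\right\}\lesssim\frac{(\epsilon\epsilon')^2}{S(k,k')^2}\le\tau^4.
$$

The constants do not depend on $\tau$. For small $\tau$, the total variation distance between the two laws of the data is at most $1/2+o(1)$, a contradiction. ∎

### B.4 Proof of (III)

Fix $0<\delta<\beta_-/\beta$ and an integer $M>(1+\delta)/\delta$. Take $k\asymp n^{1+\delta}$, $\epsilon=\tau k^{-s_\alpha/d_X}$ and $\epsilon'=\tau k^{-s_\gamma/d_X}$. Choose $x_0$ so that $\int w\varphi_k^2\ge1/2$. On each $k$-cell, draw an independent uniform angle $\theta$ and use Eq (14) with

$$
\rho=1+\tau\cos\theta,\qquad U=\epsilon\varphi_k/\rho,\qquad V=\sigma\epsilon'\cos(M\theta)\varphi_k/\rho.
$$

Since $r\le n^{1-2\beta}$, we have $\sqrt{r/n}\,(\epsilon+\epsilon')\lesssim n^{-\beta-\beta_-}=o(\epsilon\epsilon')$. Since $r/k\to0$, integrals over the slab concentrate as in Section B.3. Lemma 3 gives

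$$
\bar\psi_{\rm or}(c)-\bar\psi_*=\pm\frac{\sigma\epsilon\epsilon'}4\,\mathbb E\left(\frac{\cos M\theta}{1+\tau\cos\theta}\right)\int w\varphi_k^2+o_{\mathbb P}(\epsilon\epsilon').
$$

The expectation equals $(1-\tau^2)^{-1/2}\{(\sqrt{1-\tau^2}-1)/\tau\}^M$, which is a nonzero constant. An estimator satisfying Eq (12) with $\varepsilon_n=k^{-\beta}$ would therefore recover $\sigma$.

The probability that some cell contains at least $M$ proposals is $\lesssim k(48n/k)^M\to0$. Condition on proposals for which this does not occur. The probability of each mark, including "discard", is an affine function of $\cos\theta$ plus a multiple of $\sigma\cos M\theta$. In the product over a cell, every term that depends on $\sigma$ is an odd power of $\cos M\theta$ times a trigonometric polynomial of degree less than $M$. Such a power contains only frequencies that are odd multiples of $M$, so the term averages to zero.

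The two laws of the data thus have total variation distance $o(1)$, a contradiction. So $n^{-\beta(1+\delta)}$ is a lower bound. As $\delta$ can be arbitrarily small, (III) follows. ∎

## C Proof of Corollary 1

*(i)* If $rn^{2\beta-1}\to\infty$, then $n^{-\beta}=o(\sqrt{r/n})$. By Eq (11), the right side of Eq (4) is also $o(\sqrt{r/n})$. Otherwise $\sqrt{r/n}\lesssim n^{-\beta}$ along a subsequence. The lower bound $\min(n^{-\beta},\sqrt{r/n})$ from Appendix B then rules out an error of $o_{\mathbb P}(\sqrt{r/n})$.

*(ii)* By Eqs (4) and (11), $\hat\psi(c)-\bar\psi_{\rm or}(c)\lesssim_{\mathbb P}n^{-\beta}+\sqrt{r/n}$. Let $\psi_c$ be the Taylor polynomial of $\psi$ at $c$, of degree $\lceil s_\psi\rceil-1$. When $\bar\Sigma$ is invertible, the regression reproduces $\psi_c$, so

$$
\bar\psi_{\rm or}(c)-\psi(c)=b(c)^\top\bar\Sigma^{-1}\bar{\mathbb P}_n\{b(f_0-\psi_c)\}.
$$

The last vector has mean $O(r^{-1/2-s_\psi/d_C})$ and coordinate variances $O(1/n)$. Hence the oracle error is $\lesssim_{\mathbb P}r^{-s_\psi/d_C}+\sqrt{r/n}$, as in Theorem 2 of Fisher and Fisher (2023). Adding the two bounds and substituting $r$ completes the proof. ∎
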